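\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of a total variation bound]
{A short proof of Kosov's total variation bound
for second degree polynomials in normal random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Z$ be a standard normal vector and let $g$ be a second degree polynomial
whose quadratic part is definite on some plane. Kosov proved that, for
polynomials $f$ of bounded degree, the total variation distance between
$f(Z)$ and $g(Z)$ is at most a multiple of their $L^2$ distance.
We give a short elementary proof of this theorem in its full generality.
When $\deg f\le 2$, it lowers the numerical constant from $80$ to $3\sqrt6$.
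\end{abstract}

\maketitle

\noindent
Keywords: Gaussian measure, quadratic form, total variation distance,
layer cake representation

\noindent
AMS Subject Classification: 60E05, 60E15, 60B10, 28C20

\section{Introduction}

Throughout, $Z$ is a random vector in $\mathbb{R}^n$ with independent
$\mathcal{N}(0,1)$ coordinates, and $\|\xi\|_2:=(\mathbb{E}\xi^2)^{1/2}$.
The total variation distance between random variables $\xi$ and $\eta$ is
normalized by
$$
d_{\rm TV}(\xi,\eta):=\sup\bigl\{\mathbb{E}[\varphi(\xi)-\varphi(\eta)]\colon
\varphi\in C_0^\infty(\mathbb{R}),\ |\varphi|\le1\bigr\},
$$
so it equals the variation norm of the difference of their laws.
We compare $d_{\rm TV}(f(Z),g(Z))$ with $\|f(Z)-g(Z)\|_2$ for polynomials
$f$ and $g$.

If both degrees are at most $d$ and $g$ is not constant, then
\begin{equation}\label{eq-DM}
d_{\rm TV}\bigl(f(Z),g(Z)\bigr)\le C(d,g)\,\|f(Z)-g(Z)\|_2^{1/d}.
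\end{equation}
This inequality goes back to Davydov and Martynova \cite{DM}, who worked in a
fixed Wiener chaos. See \cite{Kos-L2} for the general form and
\cite{NP}, \cite{Dav}, \cite{KZ} for related estimates.
Zintout \cite{Zin} showed that in the second chaos the exponent can be raised
to $1$ if the quadratic form of $g$ has rank at least five.
Kosov \cite[Theorem~2.1]{Kos} then treated all polynomials
$g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta$ for which the form
$\langle Bx,x\rangle$ is definite on some two-dimensional subspace $L$.
If $s_1,s_2$ are the eigenvalues of the form restricted to $L$ and
$\deg f\le d$, his bound reads
\begin{equation}\label{eq-Kos}
d_{\rm TV}\bigl(f(Z),g(Z)\bigr)\le
\frac{C(d)}{\sqrt{s_1s_2}}\,\|f(Z)-g(Z)\|_2,
\end{equation}
with $C(2)=80$. It covers every $B$ of rank at least three.

The only earlier proof of \eqref{eq-Kos} that we know is the one in
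\cite{Kos}. It reduces the problem to the plane and integrates by parts
against the Gaussian density along rays. This leaves weighted uniform norms
of $f-g$ and of $\nabla(f-g)$. Each is compared with an $L^2$ norm, and the
gradient is then removed by the equivalence of Sobolev and $L^2$ norms on
polynomials. The value $80$ needs further computations with coefficients
and moments.

The observation of this note is that the Gaussian weight can be discarded at
the outset. The core of \eqref{eq-Kos} is an affine invariant inequality for
Lebesgue measure on a planar convex set (Lemma~\ref{lem}).
Without a weight there is nothing to integrate by parts, and the derivative
of $f-g$ enters only through the variation of $f-g$ on a segment, which is at
most $2d$ times its maximum modulus. Since the planar Gaussian measure is a
mixture of uniform measures on discs, \eqref{eq-Kos} follows from the lemma
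and the Cauchy--Schwarz inequality. No gradient estimates, Sobolev norms or
weighted uniform norms are needed. The proof gives $C(2)=3\sqrt6<7.35$ and
an explicit $C(d)$ for every $d$ (Remark~\ref{rem-d}).

Three ingredients are retained from \cite{Kos}, which builds on \cite{BKP}:
conditioning on the complement of $L$, polar coordinates about the critical
point of $g$, and writing $g'=f'-(f-g)'$ on a ray.
The other tools are also known. Mixtures of uniform distributions are used
in \cite{BCG} and, for polynomial images of product measures, in
\cite[Section~6]{Kos-osc}. Cutting a line at the critical points of a
polynomial is a standard device (see, e.g., \cite[Section~3]{Dav}), and
\eqref{eq-CS} below is the classical Christoffel function estimate.
Our contribution is Lemma~\ref{lem} and the reduction of \eqref{eq-Kos} to it.

In Section~3 we carry the smaller constant over to the two applications
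given in \cite{Kos}. The second is a total variation counterpart of the
Kolmogorov distance bounds for norms of normal vectors from \cite{GNSU}.

\section{Proof of the main result}

\begin{theorem}\label{thm}
For every $d\in\mathbb{N}$ there is a constant $C(d)$, depending on $d$ alone,
with the following property. Let
$g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta$ on $\mathbb{R}^n$, where
$B$ is self-adjoint, $b\in\mathbb{R}^n$ and $\beta\in\mathbb{R}$.
Suppose that the restriction of the form $\langle Bx,x\rangle$ to a
two-dimensional subspace $L$ is positive or negative definite, and let
$s_1,s_2$ be the eigenvalues of this restriction. Then every polynomial $f$
of degree at most $d$ satisfies
$$
d_{\rm TV}\bigl(f(Z),g(Z)\bigr)\le
\frac{C(d)}{\sqrt{s_1s_2}}\,\|f(Z)-g(Z)\|_2 .
$$
For $d\le2$ the constant $3\sqrt6$ is admissible.
\end{theorem}

Note that $s_1s_2=|s_1|\,|s_2|>0$, and that $L$ need not be invariant
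under $B$. We begin with the inequality for Lebesgue measure.

\begin{lemma}\label{lem}
Let $g$ be a second degree polynomial on $\mathbb{R}^2$ whose quadratic part
$\langle Bx,x\rangle$ is definite, with eigenvalues $s_1,s_2$.
Let $f=g+h$, where $h$ is a polynomial of degree at most $d\in\mathbb{N}$.
Then, for every nonempty compact convex set $K\subset\mathbb{R}^2$ and every
continuous function $\varphi$ with $|\varphi|\le1$,
$$
\Bigl|\int_K\bigl[\varphi(f)-\varphi(g)\bigr]\,dx\Bigr|
\le\frac{2\pi(d+1)}{\sqrt{s_1s_2}}\,\max_K|h| .
$$
\end{lemma}

\begin{proof}
Put $M:=\max_K|h|$. Completing the square gives $g(x)=c\pm|T(x-x_0)|^2$,
where $T=(\pm B)^{1/2}$ has determinant $\sqrt{s_1s_2}$.
We use the coordinates $x=x_0+rT^{-1}(\cos\theta,\sin\theta)$, with $r\ge0$
and $0\le\theta<2\pi$, and denote $\partial/\partial r$ by a prime.
Then $g=c\pm r^2$, so
\begin{equation}\label{eq-area}
dx=\frac{r\,dr\,d\theta}{\sqrt{s_1s_2}}
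=\pm\frac{g'\,dr\,d\theta}{2\sqrt{s_1s_2}} .
\end{equation}
Fix $\theta$ and regard $f,g,h$ as polynomials in $r$. By convexity, the set
of $r$ for which $x\in K$ is empty or an interval $[p,q]$.
Since $\varphi(f)g'=\varphi(f)f'-\varphi(f)h'$, the substitution rule gives
$$
\int_p^q\bigl[\varphi(f)-\varphi(g)\bigr]g'\,dr
=\int_{g(q)}^{f(q)}\varphi(t)\,dt-\int_{g(p)}^{f(p)}\varphi(t)\,dt
-\int_p^q\varphi(f)h'\,dr .
$$
Each of the first two integrals on the right has modulus at most $M$.
The third has modulus at most $\int_p^q|h'|\,dr\le2dM$, because $[p,q]$ splits
into at most $d$ intervals on which $h$ is monotone.
The left side thus has modulus at most $2(d+1)M$.
Integrating in $\theta$ and using \eqref{eq-area} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We may assume $d\ge2$, so that $h:=f-g$ has degree at most~$d$.
Fix $\varphi\in C_0^\infty(\mathbb{R})$ with $|\varphi|\le1$.

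Suppose first that $n=2$. Let $e_1,\dots,e_N$ be a basis of the polynomials
of degree at most $d$ on $\mathbb{R}^2$ that is orthonormal for the law of $Z$.
Expanding $h$ in this basis and using the Cauchy--Schwarz inequality, we get
\begin{equation}\label{eq-CS}
|h(x)|\le\sqrt{k_d(x)}\,\|h(Z)\|_2,\qquad k_d:=e_1^2+\dots+e_N^2 .
\end{equation}
For the discs $D_u:=\{x\colon|x|^2\le2u\}$ we have
$e^{-|x|^2/2}=\int_0^\infty e^{-u}\,\mathbf{1}_{D_u}(x)\,du$.
By Fubini's theorem, Lemma~\ref{lem} and \eqref{eq-CS},
\begin{equation}\label{eq-plane}
\begin{split}
\mathbb{E}\bigl[\varphi(f(Z))-\varphi(g(Z))\bigr]
&=\frac1{2\pi}\int_0^\infty e^{-u}
\int_{D_u}\bigl[\varphi(f)-\varphi(g)\bigr]\,dx\,du\\
&\le\frac{C(d)}{\sqrt{s_1s_2}}\,\|h(Z)\|_2,
\end{split}
\end{equation}
where
\begin{equation}\label{eq-C}
C(d):=(d+1)\int_0^\infty e^{-u}\max_{D_u}\sqrt{k_d}\;du .
\end{equation}
This number is finite because $k_d$ is a polynomial.

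For general $n$, write $Z=X+Y$, where $X\in L$ and $Y\in L^\perp$ are
independent standard normal vectors in these subspaces.
For each $y\in L^\perp$, the polynomial $x\mapsto g(x+y)$ on $L$ has the same
quadratic part $\langle Bx,x\rangle$. So \eqref{eq-plane} applies
conditionally on $Y$, with the same $s_1,s_2$, and
$$
\mathbb{E}\bigl[\varphi(f(Z))-\varphi(g(Z))\bigr]
\le\frac{C(d)}{\sqrt{s_1s_2}}\,
\mathbb{E}\sqrt{\mathbb{E}[h(Z)^2\mid Y]}
\le\frac{C(d)}{\sqrt{s_1s_2}}\,\|h(Z)\|_2 .
$$

Finally, for $d=2$ the orthonormal basis
$$
1,\quad x_1,\quad x_2,\quad x_1x_2,\quad
\frac{x_1^2-1}{\sqrt2},\quad\frac{x_2^2-1}{\sqrt2}
$$
gives $k_2(x)=2+|x|^4/2$. Hence, by Jensen's inequality,
\[
C(2)=3\int_0^\infty e^{-u}\sqrt{2+2u^2}\,du
\le3\Bigl(\int_0^\infty e^{-u}(2+2u^2)\,du\Bigr)^{1/2}=3\sqrt6 .\qedhere
\]
\end{proof}

The next two remarks concern the size of the constant and are not needed for
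the theorem.

\begin{remark}\label{rem-d}
For $d\ge2$, the constant \eqref{eq-C} satisfies
$$
C(d)\le(d+1)\sqrt{2e(d+2)} .
$$
Indeed, take the basis $H_i(x_1)H_j(x_2)$, $i+j\le d$, where $H_j$ are the
Hermite polynomials orthonormal for $\mathcal{N}(0,1)$.
Mehler's classical formula states that
$$
\sum_{j\ge0}\tau^jH_j(t)^2=(1-\tau^2)^{-1/2}e^{\tau t^2/(1+\tau)},
\qquad0<\tau<1 .
$$
Therefore $k_d(x)\le\tau^{-d}(1-\tau^2)^{-1}e^{|x|^2/2}$.
With $\tau^2=d/(d+2)$ we get $k_d\le\frac e2(d+2)e^{u}$ on $D_u$,
and we insert this into \eqref{eq-C}.
\end{remark}

\begin{remark}
For $d=2$, no constant smaller than $1$ is possible.
Take $n=2$, $g(x)=|x|^2$ and $f=g+\varepsilon$ with $\varepsilon>0$.
Then $s_1=s_2=1$ and $g(Z)$ is exponential with mean $2$, so
$d_{\rm TV}(f(Z),g(Z))=2(1-e^{-\varepsilon/2})\sim\varepsilon$
as $\varepsilon\to0$.
\end{remark}

\section{Applications}

Both corollaries below are deduced as in \cite[Section~3]{Kos}, where they
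appear with the numerical constants $80$ and $160$. Only the constants are new.

\begin{corollary}
Let $g(x)=\langle Bx,x\rangle+\langle b,x\rangle+\beta$, where $B$ is
self-adjoint of rank at least three, with eigenvalues
$\lambda_1,\lambda_2,\dots$ listed with multiplicity in order of
nonincreasing modulus. If $f$ is a polynomial of degree at most $d$, then
$$
d_{\rm TV}\bigl(f(Z),g(Z)\bigr)\le
\frac{C(d)}{\sqrt{|\lambda_2\lambda_3|}}\,\|f(Z)-g(Z)\|_2 ,
$$
with $C(d)$ as in Theorem~\ref{thm}.
In particular, the constant $3\sqrt6$ is admissible for $d\le2$.
\end{corollary}

\begin{proof}
Two of the numbers $\lambda_1,\lambda_2,\lambda_3$ share a sign, and their
product is at least $|\lambda_2\lambda_3|$. Use Theorem~\ref{thm} with the
plane spanned by corresponding orthonormal eigenvectors.
\end{proof}

\begin{corollary}
Let $X,Y$ be centered normal vectors in $\mathbb{R}^n$, $n\ge2$, with
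covariance matrices $\Sigma_X,\Sigma_Y$. Suppose that the two largest
eigenvalues $\lambda_{1X},\lambda_{2X}$ of $\Sigma_X$ are positive.
Then, for all $a,b\in\mathbb{R}^n$,
\begin{multline*}
d_{\rm TV}\bigl(|X-a|,|Y-b|\bigr)\le
\frac{15}{\sqrt{\lambda_{1X}\lambda_{2X}}}
\Bigl(\|\Sigma_X-\Sigma_Y\|_{HS}+|{\rm tr}\,\Sigma_X-{\rm tr}\,\Sigma_Y|\\
+\bigl||a|^2-|b|^2\bigr|+\bigl|\Sigma_X^{1/2}a-\Sigma_Y^{1/2}b\bigr|\Bigr).
\end{multline*}
\end{corollary}

\begin{proof}
Squaring is a homeomorphism of $[0,\infty)$, so the left side equals
$d_{\rm TV}(f(Z),g(Z))$ for $g(x)=|\Sigma_X^{1/2}x-a|^2$ and
$f(x)=|\Sigma_Y^{1/2}x-b|^2$. Put $A=\Sigma_X-\Sigma_Y$,
$v=\Sigma_X^{1/2}a-\Sigma_Y^{1/2}b$ and $m={\rm tr}\,A+|a|^2-|b|^2$. Then
$$
g(Z)-f(Z)=\bigl(\langle AZ,Z\rangle-{\rm tr}\,A\bigr)-2\langle v,Z\rangle+m .
$$
The three terms are orthogonal in $L^2$, and diagonalizing $A$ shows that the
first has squared norm $2\|A\|_{HS}^2$. Hence
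$$
\|f(Z)-g(Z)\|_2=\bigl(2\|A\|_{HS}^2+4|v|^2+m^2\bigr)^{1/2}
\le2\bigl(\|A\|_{HS}+|v|+|m|\bigr).
$$
The claim follows from Theorem~\ref{thm} with $s_1=\lambda_{1X}$ and
$s_2=\lambda_{2X}$, since $6\sqrt6<15$.
\end{proof}

\end{document}
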